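\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\rank}{rank}

\title{Homogeneous manifolds of low-rank tensors:\\ stabilizers from a single unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobsson identified three families of real tensors of order $d\geq 3$ as homogeneous manifolds: those of CP rank $r$ and multilinear rank $(r,\dots,r)$, those of multilinear rank $(t_1,\dots,t_d)$ with $t_1=t_2\cdots t_d$, and those of TT rank $(s_1,\dots,s_{d-1})$ and multilinear rank $(s_1,s_1s_2,\dots,s_{d-1})$.
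We give a short, elementary proof of all three results.
It uses no uniqueness theorem for tensor decompositions, since each stabilizer can be read off from one matrix equation.
\end{abstract}

\section{Introduction}

The matrices of a given size and rank form one orbit under changes of basis, and the stabilizer is easy to find.
One pads an identity matrix with zeros, and notes that a pair $(K_1,K_2)$ fixes the identity matrix exactly when $K_1=K_2^{-\tp}$.
Jacobsson \cite[Theorems 9, 15, and 21]{Jac25} obtained analogous descriptions for certain sets of tensors with fixed \emph{canonical polyadic} (CP), multilinear, or \emph{tensor train} (TT) rank.
The stabilizers are there deduced from Kruskal's theorem and from the uniqueness of Tucker and hierarchical Tucker decompositions.
We show that the argument for matrices is nearly enough by itself.

There are two steps.
\begin{enumerate}
\item Each set is the orbit of a tensor $C$ of zeros and ones, padded with zeros.
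One lemma removes the padding for all three formats, and also gives openness and density of the orbit.
\item We unfold the equation $(K_1,\dots,K_d)\cdot C=C$ into a matrix equation, along a partition of the modes that makes it easy to solve.
\end{enumerate}

For CP and Tucker tensors, we separate the first mode from the others.
For tensor trains, the useful partition is not one of those that define the TT rank.
We separate the \emph{odd modes from the even modes}, and $C$ becomes an identity matrix.
When $d=5$, for instance, the whole condition on $K$ is
\[
K_1\otimes K_3\otimes K_5=K_2^{-\tp}\otimes K_4^{-\tp}.
\]
Both sides act on $\R^{s_1}\otimes\dots\otimes\R^{s_4}$.
The left side splits these factors as $1\,|\,23\,|\,4$ and the right side as $12\,|\,34$.
The matrix therefore splits as $1\,|\,2\,|\,3\,|\,4$, and its four factors parametrize the solutions.

Apart from linear algebra, the only result we use is that the quotient of a Lie group by a closed subgroup is a manifold.

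\subsection*{Related work}

The theorems, and the choice of base points, are from \cite{Jac25}.
That paper goes on to study metrics and geodesics on the quotients, which we do not revisit.

The first step is standard.
Similar reductions appear in \cite[Section 5]{LQY12} and \cite[Lemma 3.3]{BDG23}.
The existence of Tucker and TT decompositions is also well known \cite{Ose11,Hac12}, and we include the usual short arguments to keep the proof complete.

For CP decompositions with independent factors, uniqueness predates Kruskal's theorem and is credited to Jennrich in \cite{Har70}.
Our CP computation is a coordinate version of the familiar idea of finding the rank one elements in a span of rank one tensors; see for example \cite{JS04}.

The TT stabilizer can be reached in several known ways.
The route in \cite{Jac25} is through the uniqueness theorem of Uschmajew and Vandereycken \cite[Proposition 3]{UV13}.
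The usual proof of such a statement shows that the partial products of a decomposition have full rank, and then compares two rank factorizations across each of the $d-1$ cuts.
For tensor networks on general simple graphs, Moln\'ar et al.\ \cite{Mol18} construct an isomorphism of matrix algebras on each edge and use that it is inner; their theorem underlies the quotient geometry of tensor rings in \cite{GPY26}.
Bernardi, De Lazzari, and Gesmundo \cite[Corollary 3.7]{BDG23} find the identity component of the stabilizer from its Lie algebra.
Closest to our argument is that of Spee and Kraft \cite[Observation 1]{SK21} for networks of entangled qubit pairs.
They use partial transposes to show that the operator at each vertex factorizes, and then treat each edge.
These results cover networks that we do not consider.
By using the structure of the case at hand, we replace them with one identity between Kronecker products.

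The idea of unfolding a tensor train into odd and even modes is borrowed from Khrulkov, Novikov, and Oseledets \cite{KNO18}, who use it to bound CP rank from below.

\subsection*{Structure of the paper}

Section~\ref{sec:prelim} fixes notation and proves the common reduction.
Sections~\ref{sec:cp}, \ref{sec:tucker}, and~\ref{sec:tt} are independent of each other.
Each finds an orbit and then a stabilizer, arriving at Theorems~\ref{thm:cp}, \ref{thm:tucker}, and~\ref{thm:tt} respectively.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq 3$, prescribed ranks are positive integers, and
\[
V=\R^{n_1}\otimes\dots\otimes\R^{n_d},\qquad G=\GL(n_1)\times\dots\times\GL(n_d).
\]
For a tensor $C\in\R^{m_1}\otimes\dots\otimes\R^{m_d}$ and a tuple $F=(F_1,\dots,F_d)$ of matrices $F_i\in\R^{n_i\times m_i}$, write $F\cdot C=(F_1\otimes\dots\otimes F_d)C$.
With $m_i=n_i$, this defines the action of $G$ on $V$.

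Standard basis vectors are written $e^j$, and $e^{\alpha\beta\cdots}=e^\alpha\otimes e^\beta\otimes\cdots$.
Multi-indices are ordered lexicographically, so that the tensor product of matrices is the Kronecker product.
Identity matrices are written $1$.

\subsection{Homogeneous spaces}\label{sub:homogeneous}

If $H$ is a closed subgroup of $G$, then $G/H$ has a unique smooth manifold structure for which $G\to G/H$ is a smooth submersion, and $G$ acts smoothly and transitively on it \cite[Theorem 21.17]{Lee13}.
The stabilizer $H$ of any $T\in V$ is closed, and $gH\mapsto g\cdot T$ is an equivariant bijection onto the orbit of $T$.
In this way $G\cdot T=G/H$ is a smooth homogeneous manifold.
Our task is thus to identify $G\cdot T$ and $H$.

\subsection{Multilinear algebra}

For $J\subset\{1,\dots,d\}$, the \emph{unfolding} $S_J$ of a tensor $S$ is the matrix with rows indexed by the modes in $J$ and columns by the other modes, both taken in increasing order.
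We abbreviate $S_{\{i\}}$ to $S_{(i)}$.
The \emph{multilinear rank} of $S$ is $(\rank S_{(i)})_{i=1}^d$, its \emph{TT rank} is $(\rank S_{\{1,\dots,i\}})_{i=1}^{d-1}$, and its \emph{CP rank} is the least number of terms $v_1\otimes\dots\otimes v_d$ with sum $S$.

The identity
\begin{equation}\label{eq:unfold}
(F\cdot C)_J=\Bigl(\bigotimes_{i\in J}F_i\Bigr)\,C_J\,\Bigl(\bigotimes_{i\notin J}F_i\Bigr)^{\tp}
\end{equation}
is clear when $C$ has rank one, and extends by linearity.
It shows that $\rank (F\cdot C)_{(i)}\leq\rank F_i$, and that $\rank(F\cdot C)_J=\rank C_J$ when all $F_i$ have full column rank.
For a tuple $K$ of matrices $K_i\in\GL(m_i)$, and any one choice of $J$, it also gives
\begin{equation}\label{eq:fix}
K\cdot C=C\quad\Longleftrightarrow\quad
\Bigl(\bigotimes_{i\in J}K_i\Bigr)\,C_J=C_J\,\Bigl(\bigotimes_{i\notin J}K_i\Bigr)^{-\tp}.
\end{equation}

We call $C$ \emph{concise} if its multilinear rank is $(m_1,\dots,m_d)$.
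The three tensors \eqref{eq:cpcore}, \eqref{eq:tuckercore}, and \eqref{eq:ttcore} below are concise for the same reason.
Every basis vector of $\R^{m_i}$ occurs in the defining sum, so $C_{(i)}$ has no zero row.
Every summation index occurs in at least two modes, so $C_{(i)}$ has at most one nonzero entry per column.
Its rows are therefore independent.

\subsection{Padded tensors}

Given $C$ with $m_i\leq n_i$ for all $i$, let $E_i=\left[\begin{smallmatrix}1\\0\end{smallmatrix}\right]\in\R^{n_i\times m_i}$ and put
\[
T=E\cdot C,\qquad X=\{F\cdot C : F_i\in\R^{n_i\times m_i}\},\qquad H=\{h\in G: h\cdot T=T\}.
\]
So $T$ is $C$ padded with zeros.
In later sections, $T$, $X$, and $H$ refer to the $C$ of that section.
The assumption $m_i\leq n_i$ loses nothing, as no tensor in $V$ has multilinear rank $(m_1,\dots,m_d)$ otherwise.

\begin{lemma}\label{lem:pad}
Let $C$ be concise, with $m_i\leq n_i$ for all $i$.
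\begin{enumerate}
\item[(a)] The orbit $G\cdot T$ is the set of tensors in $X$ with multilinear rank $(m_1,\dots,m_d)$.
It is open and dense in $X$, and hence in every subset of $X$ that contains it.
\item[(b)] An element $h\in G$ lies in $H$ if and only if
\begin{equation}\label{eq:block}
h_i=\begin{bmatrix}K_i&M_i\\0&B_i\end{bmatrix},\qquad i=1,\dots,d,
\end{equation}
with $K\cdot C=C$.
Here $K_i\in\GL(m_i)$, while $B_i\in\GL(n_i-m_i)$ and $M_i\in\R^{m_i\times(n_i-m_i)}$ are arbitrary.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $g_i$ ranges over $\GL(n_i)$, the product $g_iE_i$ ranges over all $n_i\times m_i$ matrices of rank $m_i$.
So $G\cdot T$ consists of the tensors $F\cdot C$ with $\rank F_i=m_i$ for all $i$.
By \eqref{eq:unfold}, this condition on $F$ holds exactly when $F\cdot C$ has multilinear rank $(m_1,\dots,m_d)$.
The orbit is open in $X$ because it is cut out by the conditions $\rank S_{(i)}\geq m_i$.
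It is dense because matrices of full rank are dense and $F\mapsto F\cdot C$ is continuous.

(b) By \eqref{eq:unfold}, the column space of $T_{(i)}$ is that of $E_i$, and the column space of $(h\cdot T)_{(i)}$ is its image under $h_i$.
So every $h\in H$ has the shape \eqref{eq:block}.
For any $h$ of that shape, $h_iE_i=E_iK_i$, and thus $h\cdot T=E\cdot(K\cdot C)$.
This equals $E\cdot C$ exactly when $K\cdot C=C$.
\end{proof}

\section{The CP manifold}\label{sec:cp}

Let $r\leq n_i$ for all $i$, and let $\Sigma_r\subset V$ consist of the tensors that have CP rank $r$ and multilinear rank $(r,\dots,r)$.
Take $m_i=r$ and
\begin{equation}\label{eq:cpcore}
C=\sum_{j=1}^r e^j\otimes\dots\otimes e^j.
\end{equation}

\begin{lemma}\label{lem:cporbit}
We have $\Sigma_r=G\cdot T$, and this orbit is open and dense among the tensors of CP rank $r$.
\end{lemma}

\begin{proof}
By definition, $X$ is the set of tensors of CP rank at most $r$.
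If the CP rank is less than $r$, then so is the rank of every unfolding.
The tensors in $X$ of multilinear rank $(r,\dots,r)$ thus form $\Sigma_r$, and Lemma~\ref{lem:pad}(a) applies.
\end{proof}

\begin{lemma}\label{lem:cpstab}
The group $H$ is given by \eqref{eq:block} with $K_i=D_iQ$, where $Q$ is an $r\times r$ permutation matrix and $D_1,\dots,D_d$ are diagonal matrices with $D_1\cdots D_d=1$.
\end{lemma}

\begin{proof}
Take $J=\{2,\dots,d\}$ in \eqref{eq:fix}.
Column by column, $K\cdot C=C$ says that
\begin{equation}\label{eq:cpfix}
K_2e^j\otimes\dots\otimes K_de^j=\sum_{l=1}^r (K_1^{-\tp})_{lj}\;e^l\otimes\dots\otimes e^l,\qquad j=1,\dots,r.
\end{equation}
The positions of the nonzero entries on the left form a Cartesian product of $d-1\geq2$ nonempty sets.
On the right, they lie on the diagonal.
Such a product fits in the diagonal only if it is a single point, say $(\sigma(j),\dots,\sigma(j))$.
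Since $K_2$ is invertible, $\sigma$ is a permutation.
Thus $K_i=D_iQ$ for $i\geq2$, where $Qe^j=e^{\sigma(j)}$ and $D_i$ is diagonal and invertible.

For $K_2,\dots,K_d$ of this form, \eqref{eq:cpfix} is equivalent to $K_1^{-\tp}=D_2\cdots D_dQ$, that is, to $K_1=(D_2\cdots D_d)^{-1}Q$.
\end{proof}

By Section~\ref{sub:homogeneous}, these two lemmas prove the first theorem.

\begin{theorem}[{\cite[Theorem 9]{Jac25}}]\label{thm:cp}
Let $d\geq3$ and $r\leq n_i$ for all $i$.
Then $\Sigma_r=G/H$ is a smooth homogeneous manifold, with $H$ as in Lemma~\ref{lem:cpstab}.
\end{theorem}

\section{The Tucker manifold}\label{sec:tucker}

Let $t_1=t_2\cdots t_d$ and $t_i\leq n_i$ for all $i$, and let $\Lambda_t\subset V$ consist of the tensors of multilinear rank $(t_1,\dots,t_d)$.
Take $m_i=t_i$, identify $\R^{t_1}$ with $\R^{t_2}\otimes\dots\otimes\R^{t_d}$, and put
\begin{equation}\label{eq:tuckercore}
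C=\sum_{\alpha_2,\dots,\alpha_d}e^{\alpha_2\cdots\alpha_d}\otimes e^{\alpha_2}\otimes\dots\otimes e^{\alpha_d},\qquad 1\leq\alpha_i\leq t_i.
\end{equation}
In other words, $C_{(1)}=1$.

\begin{lemma}\label{lem:tuckerorbit}
We have $\Lambda_t=G\cdot T$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pad}(a), it is enough to show that each $S\in\Lambda_t$ lies in $X$.
For $i\geq2$, let the columns of $F_i$ be a basis of the column space of $S_{(i)}$, and let $P_i$ be a left inverse of $F_i$.
Applying $F_iP_i$ in mode $i$ does not change $S$, so
\[
S_{(1)}=F_1(F_2\otimes\dots\otimes F_d)^{\tp},\qquad\text{where}\quad F_1=S_{(1)}(P_2\otimes\dots\otimes P_d)^{\tp}.
\]
By \eqref{eq:unfold}, this means that $S=F\cdot C$.
\end{proof}

\begin{lemma}\label{lem:tuckerstab}
The group $H$ is given by \eqref{eq:block} with arbitrary $K_i\in\GL(t_i)$ for $i\geq2$, and $K_1=K_2^{-\tp}\otimes\dots\otimes K_d^{-\tp}$.
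\end{lemma}

\begin{proof}
This is \eqref{eq:fix} with $J=\{1\}$.
\end{proof}

The second theorem follows.

\begin{theorem}[{\cite[Theorem 15]{Jac25}}]\label{thm:tucker}
Let $t_1=t_2\cdots t_d$ and $t_i\leq n_i$ for all $i$.
Then $\Lambda_t=G/H$ is a smooth homogeneous manifold, with $H$ as in Lemma~\ref{lem:tuckerstab}.
\end{theorem}

\section{The tensor train manifold}\label{sec:tt}

Given $s=(s_1,\dots,s_{d-1})$, set $s_0=s_d=1$ and $m_i=s_{i-1}s_i$, and assume that $m_i\leq n_i$ for all $i$.
Let $\Pi_s\subset V$ consist of the tensors that have TT rank $s$ and multilinear rank $(m_1,\dots,m_d)$.
Identify $\R^{m_i}$ with $\R^{s_{i-1}}\otimes\R^{s_i}$, and put
\begin{equation}\label{eq:ttcore}
C=\sum_{\alpha_1,\dots,\alpha_{d-1}}e^{\alpha_1}\otimes e^{\alpha_1\alpha_2}\otimes\dots\otimes e^{\alpha_{d-2}\alpha_{d-1}}\otimes e^{\alpha_{d-1}},\qquad 1\leq\alpha_i\leq s_i.
\end{equation}

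\begin{lemma}\label{lem:ttorbit}
We have $\Pi_s=G\cdot T$, and this orbit is open and dense among the tensors of TT rank $s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pad}(a), it is enough to show that the set of tensors of TT rank $s$ contains $G\cdot T$ and is contained in $X$.

Grouping the terms of \eqref{eq:ttcore} by the value of $\alpha_i$ gives $C=\sum_{\beta=1}^{s_i}a^\beta\otimes b^\beta$, with $a^\beta$ in the first $i$ modes.
The $a^\beta$ are nonzero with disjoint supports, and so are the $b^\beta$.
Hence $C$ has TT rank $s$, and by \eqref{eq:unfold} so does every tensor in $G\cdot T$.

Now let $S$ have TT rank $s$.
For $0\leq i\leq d$, let $L_i$ be the span of the tensors obtained from $S$ by fixing its last $d-i$ indices, so that $\dim L_i=s_i$.
Fixing one more index shows that $L_i\subset L_{i-1}\otimes\R^{n_i}$.
Choose a basis $u_i^1,\dots,u_i^{s_i}$ of each $L_i$, with $u_0^1=1$ and $u_d^1=S$.
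There are then matrices $F_i\in\R^{n_i\times m_i}$ such that
\[
u_i^\beta=\sum_{\alpha=1}^{s_{i-1}}u_{i-1}^\alpha\otimes F_ie^{\alpha\beta},\qquad 1\leq i\leq d,\quad 1\leq\beta\leq s_i.
\]
Substituting these equations into one another gives $S=F\cdot C$.
\end{proof}

\begin{lemma}\label{lem:ttstab}
The group $H$ is given by \eqref{eq:block} with
\begin{equation}\label{eq:gauge}
K_i=A_{i-1}^{-\tp}\otimes A_i,\qquad i=1,\dots,d,
\end{equation}
where $A_0=A_d=1$ and the other $A_i\in\GL(s_i)$ are arbitrary.
\end{lemma}

\begin{proof}
In \eqref{eq:ttcore}, the odd modes carry the indices $\alpha_1\,|\,\alpha_2\alpha_3\,|\cdots$ and the even modes carry $\alpha_1\alpha_2\,|\,\alpha_3\alpha_4\,|\cdots$.
Both lists are $\alpha_1,\dots,\alpha_{d-1}$ in order, so the unfolding of $C$ into odd and even modes is the identity matrix.
Collect the $K_i$ by parity, setting
\[
N_0=1,\qquad N_1=K_1,\qquad N_i=N_{i-2}\otimes K_i\in\GL(s_1\cdots s_i).
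\]
By \eqref{eq:fix}, $K\cdot C=C$ is equivalent to
\begin{equation}\label{eq:parity}
N_d=N_{d-1}^{-\tp}.
\end{equation}

In the same notation, the system \eqref{eq:gauge} is equivalent to
\begin{equation}\label{eq:prefix}
N_i=N_{i-1}^{-\tp}\otimes A_i,\qquad i=1,\dots,d.
\end{equation}
Indeed, for $i=1$ both say that $K_1=A_1$.
If \eqref{eq:prefix} holds for $i-1$, then for $i$ it reads $N_{i-2}\otimes K_i=N_{i-2}\otimes A_{i-1}^{-\tp}\otimes A_i$, and the nonzero factor $N_{i-2}$ cancels.

With $A_d=1$, the last equation of \eqref{eq:prefix} is \eqref{eq:parity}.
Conversely, assume \eqref{eq:parity} and let $1\leq i<d$.
One of the Kronecker products $N_d$, $N_{d-1}$ begins with $N_i$, and the other begins with $N_{i-1}$.
So \eqref{eq:parity}, or its inverse transpose, has the form
\[
N_i\otimes W=N_{i-1}^{-\tp}\otimes Y,\qquad W\in\GL(s_{i+1}\cdots s_d),\quad Y\in\GL(s_is_{i+1}\cdots s_d).
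\]
Choose a linear functional $\varphi$ on matrices of the size of $W$ such that $\varphi(W)=1$.
Applying $\mathrm{id}\otimes\varphi$ to both sides gives \eqref{eq:prefix} with the $s_i\times s_i$ matrix $A_i=(\mathrm{id}\otimes\varphi)(Y)$, which is invertible because $N_i$ is.
\end{proof}

This completes the proof of the last theorem.

\begin{theorem}[{\cite[Theorem 21]{Jac25}}]\label{thm:tt}
Let $s_{i-1}s_i\leq n_i$ for all $i$, where $s_0=s_d=1$.
Then $\Pi_s=G/H$ is a smooth homogeneous manifold, with $H$ as in Lemma~\ref{lem:ttstab}.
\end{theorem}

\end{document}
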